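# Learning Trilinear $p$-adic Representations under Any Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-adic numbers give compact representations of entities, relations and attributes. Can a model built on such representations be learned efficiently from few examples?

We prove that it can, for the trilinear model that embeds $3n$ symbols in $\mathbb{Z}_p^d$ and assigns a score to each triple. We assume that the last digit of each parameter is random, and let an adversary choose all other digits. For **every** distribution on triples, $n\,(p^d\log(n/\varepsilon))^{O(1)}/\varepsilon$ examples suffice to predict the score of a new triple with probability $1-\varepsilon$, to the full precision of the labels. For fixed $p$ and $d$, the algorithm runs in polynomial time and its sample size is optimal up to logarithmic factors.

Taking $p=2$ gives a theorem about ordinary tensor completion. Add one random bit to each factor entry of an arbitrary third-order integer tensor of constant rank. Its entries can then be predicted exactly from nearly linearly many samples, under any sampling distribution, with no incoherence or conditioning assumption.

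## 1 Introduction

The last digit of an integer is, $p$-adically, its most significant one. Changing it is the smallest possible change for the usual absolute value and the largest possible change for $|\cdot|_p$. Moreover, Hensel's lemma often recovers all digits of a solution from this one digit. This paper turns these two facts into a learning algorithm.

Martins (2025) developed classification, regression and representations over $\mathbb{Q}_p$. The embeddings in his semantic networks are set by hand, and his training algorithms take time exponential in the number of features. He asks whether Hensel lifting can lead to efficient learning (his §6.2). Since then, Salazar et al. (2026) have introduced gradient descent for $p$-adic parameters, and Mihara (2026a,b) has proposed algorithms for principal component analysis and regression. We know of no polynomial-time guarantee for learning from few examples when the embeddings themselves are unknown.

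Over the reals, the standard trilinear model for triples (Lacroix et al., 2018) leads to third-order tensor completion. For constant rank, about $n\log n$ uniformly random entries determine a generic tensor (Hamaguchi and Tanigawa, 2024). However, the published polynomial-time guarantees need about $n^{3/2}$ entries, even for uniform sampling and incoherent factors (Barak and Moitra, 2016; Potechin and Steurer, 2017; Liu and Moitra, 2020). Nearly linear bounds are known for rank one (Stephan and Zhu, 2024; Gomez-Leos and López, 2024), and when the learner designs the sample (Luo et al., 2026, who also survey the problem). The exponent $3/2$ appears again for constraint satisfaction on arbitrary sets of triples (Abascal et al., 2021; Guruswami et al., 2023).

We obtain a nearly linear bound for every constant rank and **every sampling distribution** (§3). The distribution may have very popular symbols, strongly correlated coordinates, or a sparse and structured support. The algorithm (§4) splits the data into well-connected pieces, extracts information about the last digits by counting, and then lifts one digit at a time. It needs exact low-order digits, so it does not conflict with the evidence of Barak and Moitra that completion with real noise is hard. In this respect it resembles the lattice methods of Zadik et al. (2022). We list open problems in §5, and give all proofs in the appendices.

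**Notation.** We write $[d]=\{1,\dots,d\}$ and $\mathbb{F}_p=\mathbb{Z}/p\mathbb{Z}$. Throughout, $p$ is prime, $n\ge2$, and constants implied by $O(\cdot)$ are absolute.

## 2 Background

### 2.1 Residues and anchors

We refer to Gouvêa (2020) for the ring $\mathbb{Z}_p$. The valuation is defined by $|a|_p=p^{-\mathrm{val}(a)}$, with $\mathrm{val}(0)=\infty$. Elements of valuation zero are **units**. The **residue** of a vector in $\mathbb{Z}_p^d$ is its reduction modulo $p$, that is, its vector of last digits. Vectors whose residues span $\mathbb{F}_p^d$ span $\mathbb{Z}_p^d$ over $\mathbb{Z}_p$.

The **weight** of a vector is its number of unit coordinates. A vector whose only unit coordinate is $s$ is an **anchor** of **color** $s$. The idea is borrowed from separable nonnegative matrix factorization (Arora et al., 2012). Here the other coordinates of an anchor need only be divisible by $p$, so a constant fraction of all vectors are anchors when $p$ and $d$ are fixed.

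### 2.2 Trilinear models

Let $V_1,V_2,V_3$ be disjoint sets of $n$ **symbols**, such as entities, relations and attributes. A **triple** contains one symbol from each set. Every symbol $v$ has an embedding $\theta_v\in\mathbb{Z}_p^d$, and the **score** of a triple $e$ is

$$y(e)=\sum_{s=1}^d x_s(e),\qquad x_s(e)=\prod_{v\in e}\theta_{v,s}. \tag{1}$$

**Definition 1 (last-digit model).** The residues of the $\theta_v$ are independent and uniform in $\mathbb{F}_p^d$. All higher digits are arbitrary. They may depend on the residues and on the sampled triples.

This is a form of smoothed analysis (Spielman and Teng, 2004). For $p=2$ it is partial bit randomization (Banderier et al., 2003) with a single bit.

### 2.3 Standard tools

Besides Hoeffding's inequality, we use two published results.

* **Integer linear algebra** (Kannan and Bachem, 1979). In polynomial time, one can decide whether a system of linear equations over $\mathbb{Z}$ has an integer solution, and find one if it does. This includes linear congruences.
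* **Cheeger's inequality** (Sinclair and Jerrum, 1989). Suppose a reversible Markov chain $K$ has stationary law $\pi$ and second largest eigenvalue $1-\eta$. Then some nonempty set $S$ with $\pi(S)\le1/2$ satisfies $\sum_{a\in S}\pi(a)K(a,S^c)\le\sqrt{2\eta}\,\pi(S)$. Such a set is found by thresholding a second eigenvector.

## 3 Learning from One Random Digit

Our main result says that in any set of triples, all but a nearly linear number of scores can be computed from the others.

**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. For every set $H$ of triples and every $\delta\in(0,1/2]$, there is a set $X\subseteq H$, not depending on the embeddings, with*

$$|X|\le n\,\big(p^d\ln(n/\delta)\big)^c .$$

*With probability at least $1-\delta$ over the residues and the algorithm's coins, the following holds simultaneously for all higher digits, all $L\ge1$ and all $e\in H$.*

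*Given $H$, $e$, and $y(f)\bmod p^L$ for $f\in H\setminus\{e\}$, the algorithm either returns $y(e)\bmod p^L$ or abstains. It abstains only if $e\in X$.*

*The running time is polynomial in $n$, $L$, $p^d$ and $\log(1/\delta)$.*

Running this algorithm on the training set together with a query gives a predictor.

**Theorem 2 (distribution-free learning).** *Let $\mu$ be any distribution on triples, fixed before the residues are drawn. Let $\varepsilon\in(0,1)$ and*

$$m\ \ge\ \frac{2n}{\varepsilon}\,\big(p^d\ln(2n/\varepsilon)\big)^c .$$

*Draw $m$ training triples and a test triple $e$ independently from $\mu$. Suppose each training label is within $p$-adic distance $p^{-L}$ of the true score. Then an algorithm that does not know $\mu$ computes $\hat y(e)$ with*

$$\Pr\big[\,|\hat y(e)-y(e)|_p\le p^{-L}\,\big]\ \ge\ 1-\varepsilon ,$$

*in time polynomial in $m$ and $L$. The probability is over the residues, the triples and the coins.*

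The sample size does not depend on $L$, and no precision is lost. The algorithm returns scores rather than embeddings, because an arbitrary $\mu$ need not determine the embeddings.

**Corollary 1 (integer tensors).** *Take any three $n\times d$ integer matrices with entries of absolute value at most $2^B$, where $B\in\mathbb{N}$. Add an independent uniform element of $\{0,1\}$ to each entry, and form the tensor (1). Under any fixed distribution on its entries, $n\,(2^d\ln(2n/\varepsilon))^{O(1)}/\varepsilon$ samples suffice to predict a new entry exactly with probability $1-\varepsilon$. The running time is polynomial in the sample size and $B$.*

These three statements are proved in Appendices B.7 and B.8. For fixed $p$ and $\varepsilon$, the sample size remains $n^{1+o(1)}$ whenever $d=o(\log n)$.

**Remark 1 (optimality).** For $\varepsilon\le1/4$, order $n/\varepsilon$ examples are necessary. Consider the $n$ triples containing a fixed pair of symbols. Give one of them mass $1-4\varepsilon$ and spread the rest evenly. Take $L=3$ and all parameters in $\{1,\dots,p\}$. If $m<(n-1)/(8\varepsilon)$, the test triple contains an unseen symbol $v$ with probability greater than $2\varepsilon$. The $p$ values of $\theta_{v,1}$ then give distinct scores modulo $p^3$, so any prediction fails with conditional probability at least $1/2$.

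**Remark 2 (the role of the metric).** Start with any integer factors, multiply them by a large integer $M$, and add the random bits. After division by $M^3$, the tensor converges to the original one as $M\to\infty$. Thus the instances of Corollary 1 come arbitrarily close, in the real metric, to every worst-case instance. In the $2$-adic metric, the perturbation does not shrink with $M$.

## 4 A Lifting Algorithm

Fix a sufficiently large absolute constant $C$ and put

$$Q=\lceil Cp^d\ln(n/\delta)\rceil,\qquad \alpha=Q^{-50},\qquad \Delta=100/\alpha .$$

We have not optimized the exponents. An event holds **with overwhelming probability** if it depends only on the residues and the coins, and fails with probability at most $n^{O(1)}p^{O(d)}e^{-Q}$. "Polynomial time" means polynomial in $n$, $L$ and $Q$.

### 4.1 Splitting the data into pieces

When two symbols often occur together, they behave like a single symbol. We therefore distinguish three kinds of data.

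**Definition 2 (piece).** A piece is a nonempty set $P$ of triples, each of which is cut into **nodes**. Up to renaming $V_1,V_2,V_3$, all its triples $\{v_1,v_2,v_3\}$ are cut by the same one of these rules:

* **Type 0.** The nodes are the three symbols.
* **Type 1.** The nodes are the **row** $\{v_1,v_2\}$ and the **column** $\{v_3\}$.
* **Type 2.** All triples share the symbol $v_1$, called the **hub**. The nodes are the row $\{v_2\}$ and the column $\{v_3\}$.

The **degree** of a node is the number of triples at that node. The **walk** of $P$ moves from a node to a uniformly random triple at it, and then to a uniformly random other node of that triple. We require:

1. For each node $u$ and each symbol $v\notin u$ other than the hub, at most an $\alpha$-fraction of the triples at $u$ contain $v$.
2. The second largest eigenvalue of the walk is at most $1-Q^{-2}$.

Condition 1 implies that all degrees are at least $1/\alpha$.

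**Proposition 1.** *If $|H|\ge n\Delta^2$, a piece $P\subseteq H$ can be found in deterministic polynomial time. If it has type 0, it has at most $300n|P|/|H|$ nodes, and no pair of symbols lies in more than $\Delta$ of its triples.*

The proof, in Appendix B.1, combines the separation of frequent pairs used by Abascal et al. (2021) with expander decomposition (Kannan et al., 2004).

The algorithm removes pieces from $H$ until fewer than $n\Delta^2$ triples remain. It abstains if $e$ is in the remainder. Otherwise it works inside the piece containing $e$.

A piece of type 1 or 2 is a bipartite graph. Every row $u$ and column $w$, adjacent or not, have a score

$$y_{uw}=\sum_{s=1}^d\lambda_s\,b_{u,s}\,c_{w,s}, \tag{2}$$

where $c_w$ is the embedding of $w$. In type 1, all $\lambda_s$ equal $1$, and $b_u$ is the coordinatewise product of the two embeddings in $u$. In type 2, $\lambda$ is the embedding of the hub and $b_u$ is the embedding of $u$.

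### 4.2 Reading the last digits

Symbols of small weight produce scores divisible by $p$ unusually often. This identifies the anchors. Three anchors have a unit score exactly when their colors agree, so the colors can be read from connected components. Appendix B.2 proves the following.

**Proposition 2.** *Let $P$ be a piece and $e\in P$. The following hold with overwhelming probability. The computations take polynomial time and use only the scores modulo $p$ on $P\setminus\{e\}$.*

1. *In type 0, the anchors of $P$ and their colors can be computed, up to a permutation of $[d]$.*
2. *In types 1 and 2, every residue occurs among the $b_u$ and among the $c_w$. For all nonempty $\Sigma,\Sigma'\subseteq\mathbb{F}_p^d$, the rows with residue in $\Sigma$ and the columns with residue in $\Sigma'$ induce a connected subgraph of $P\setminus\{e\}$.*
3. *In type 1, the partitions of the rows and of the columns by residue can be computed.*

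Permuting $[d]$ changes no score, so we ignore the permutation in part 1.

### 4.3 Lifting: Three nodes

Identify each triple with its indicator vector on the symbols. A linear relation between triples then gives a multiplicative relation between their terms $x_s$.

**Definition 3.** An **$s$-relation for $f$ in $G$** is an identity $f=\sum_g k_g\,g$ with nonzero integer coefficients and triples $g\in G$, such that $|g\cap f|\le1$ and all symbols of $g\setminus f$ are anchors of color $s$.

**Example 1.** Number the symbols within each $V_i$. Then

$$(1,1,1)=(2,2,1)-(3,2,2)+(1,3,2)-(2,3,3)+(3,1,3)$$

holds for the indicator vectors. It is an $s$-relation if all symbols numbered 2 or 3 are anchors of color $s$.

Sparse data need not contain any short relation. The next result, proved in Appendix B.3, finds a large set of triples that all have relations within the set itself.

**Proposition 3.** *Let $P$ be a set of triples on $N$ symbols, with no pair of symbols in more than $\Delta$ triples. There is $F\subseteq P$, not depending on the embeddings, with $|P\setminus F|\le64N\Delta Q^6$ and the following property. With overwhelming probability, for all $e,f\in F$ and $s\in[d]$, there is an $s$-relation for $f$ in $F\setminus\{e\}$.*

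Evaluating a relation may require division by highly divisible numbers. Nevertheless, no precision is lost, and often a digit is gained (Appendix B.4).

**Proposition 4.** *Given an $s$-relation $f=\sum_g k_g\,g$ and the values $x_s(g)\bmod p^j$, where $j\ge1$, one can compute $x_s(f)\bmod p^j$ in time polynomial in the input length and $j$. If $p$ divides $\theta_{v,s}$ for at least two $v\in f$, one can compute $x_s(f)\bmod p^{j+1}$.*

Say that a triple is **led by $s$** if at least two of its symbols are anchors of color $s$, and call $x_s$ its **leading term**. Every triple on the right of an $s$-relation is led by $s$. Assigning each equation to one summand in this way is close in spirit to the tropical method of Draisma (2008).

> **Algorithm 1 (type 0).**
>
> 1. Let $G$ consist of the triples of $P\setminus\{e\}$ that are led by some color.
> 2. While some $f\in G$ lacks an $s$-relation in $G$ for some $s$, delete $f$ from $G$.
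> 3. If $e$ lacks an $s$-relation in $G$ for some $s$, abstain.
> 4. For each $f\in G$, set its leading term modulo $p$ to $y(f)$.
> 5. For $j=1,\dots,L-1$, do the following for each $f\in G$. If $f$ is led by $s$, compute $x_{s'}(f)\bmod p^{j+1}$ for all $s'\ne s$ by Proposition 4. Subtract these from $y(f)$ to obtain $x_s(f)\bmod p^{j+1}$.
> 6. Compute each $x_s(e)\bmod p^L$ by Proposition 4, and return their sum.

### 4.4 Lifting: Two nodes

In (2), the summands cannot be separated, because a matrix has many factorizations. In addition, the adversary can make some $\lambda_s$ highly divisible by $p$, so that coordinate $s$ first becomes visible at a late digit. We handle both issues by completing the whole matrix one digit at a time.

Put

$$I_j=\{s:\mathrm{val}(\lambda_s)<j\},\qquad J_j=\{s:\mathrm{val}(\lambda_s)=j\}.$$

Two rows, or two columns, are in the same **level-$j$ class** if their residues agree on $I_j$. At level 0 there is one class of rows and one class of columns.

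**Proposition 5.** *Suppose that the $b_u$ span $\mathbb{Z}_p^d$, and so do the $c_w$. Let $U$ and $W$ be level-$j$ classes of rows and columns. From the whole matrix (2) modulo $p^j$, one can compute in polynomial time integers $\gamma_{uw}$, for $u\in U$ and $w\in W$, such that $y_{uw}=\gamma_{uw}+p^jz_{uw}$ with $z_{uw}\in\mathbb{Z}_p$ and*

$$z_{uw}\equiv\varphi(u)+\psi(w)+\sum_{s\in J_j}\kappa_s\,b_{u,s}\,c_{w,s}\pmod p. \tag{3}$$

*Here $\kappa_s=\lambda_s/p^j$, and $\varphi,\psi$ are unknown functions.*

The functions $\varphi$ and $\psi$ carry the adversary's digits. They cannot hide the newly visible coordinates.

**Proposition 6.** *Let $P$ have type 2 and let $e\in P$. With overwhelming probability, the following holds for all higher digits and all $j$. From the level-$j$ classes and the values $z_{uw}\bmod p$ on the edges of $P\setminus\{e\}$, the level-$(j+1)$ classes can be computed in polynomial time.*

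The proofs are in Appendices B.5 and B.6. On a pair of level-$(j+1)$ classes, the sum in (3) is constant. Hence $z\bmod p$ is a function of the row plus a function of the column, and it is determined by its values on any connected spanning subgraph.

> **Algorithm 2 (types 1 and 2).** For $j=0,\dots,L-1$:
>
> 1. Compute all $\gamma_{uw}$ by Proposition 5. Read $z_{uw}\bmod p$ on the edges of $P\setminus\{e\}$ from the labels.
> 2. Compute the level-$(j+1)$ classes, by Proposition 2(3) in type 1 and by Proposition 6 in type 2.
> 3. On each pair of these classes, extend $z\bmod p$ to all entries using a spanning tree. This gives the whole matrix modulo $p^{j+1}$.
>
> Return the entry corresponding to $e$.

## 5 Open Problems

### 5.1 Longer tuples

Our theorem is for triples. With four or more symbols, frequent subsets can overlap without forming a hub, and the three types of Definition 2 no longer suffice. Does Theorem 1 hold for every fixed order?

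### 5.2 Dependence on the embedding dimension

The factor $p^{O(d)}$ comes from waiting for particular residues to occur. Can it be made polynomial in $d$ for arbitrary distributions? Our proof also gives a very large exponent, $|X|=O(nQ^{100})$, so it establishes tractability without providing a practical bound.

### 5.3 Binary labels

We assume that scores are observed. A classifier in the sense of Martins (2025) reveals only whether a score lies in a ball, and a knowledge base often lists only the triples for which it does. The sampled triples then depend on the residues, so Theorem 2 does not apply. It would be interesting to learn from such data with nearly linearly many examples.

## 6 Conclusions

We showed that one random digit per parameter makes trilinear $p$-adic models learnable under every distribution. For fixed $p$ and $d$, the running time is polynomial and the sample size is nearly optimal. This answers, for these models, Martins's question about Hensel lifting. It also gives a use for $p$-adic learning on data with no hierarchical structure: the $2$-adic metric solves a smoothed completion problem stated entirely over the integers.

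## A Random Walks in a Piece

We use random paths that rarely intersect, an idea of Benjamini et al. (1998). Fix a piece $P$ and $e\in P$, and put $h=2Q^3$ and $t=3h$.

Call two distinct nodes **compatible** if they are any two nodes in type 0, two columns in type 1, or two nodes on the same side in type 2. For compatible $u,u'$, the **bridge** is the $t$-step walk from $u$ conditioned to end at $u'$. A trajectory $\omega$ records both nodes and triples. It is **admissible** if its nodes are distinct and it does not use $e$.

Let $\nu$ be the law of the bridge conditioned to be admissible. Let $\mathrm{int}(\omega)$ be the set of symbols in the triples of $\omega$, excluding $u$, $u'$ and the hub. Thus $|\mathrm{int}(\omega)|\le2t$.

**Lemma 1.** *The bridge is admissible with probability at least $0.9$. For every set $Z$ of at most $Q^5$ symbols,*

$$\mathbb{E}_{\omega\sim\nu}\,Q^{9|\mathrm{int}(\omega)\cap Z|}\le4 .$$

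*Proof.* Let $K$ be the transition matrix. The walk is reversible, with stationary law $\pi$ proportional to degree, so $\pi\ge1/(3n^3)$.

In type 0 all eigenvalues are at least $-1/2$, since $\sum_{f\in P}(\sum_{a\in f}\phi(a))^2\ge0$ for every real function $\phi$. In types 1 and 2 the spectrum is symmetric. For even $k\ge h$, the spectral decomposition therefore gives

$$\left|\frac{K^k(a,b)}{\pi(b)}-\rho\right|\le3n^3e^{-2Q}\le\frac13 .$$

Here $\rho=1$ in type 0. In the other types, $\rho=2$ and $a,b$ are on the same side.

Divide the bridge into three windows of $h$ steps and erase one window. What remains is an initial part from $u$ to some node $a$, and a final part which, read backwards, goes from $u'$ to some node $b$. By reversibility, their joint law has density

$$\frac{K^h(a,b)/\pi(b)}{K^t(u,u')/\pi(u')}\le2 \tag{4}$$

with respect to two independent unconditioned walks from $u$ and $u'$.

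Generate those two walks one step at a time. By Definition 2(1), each step reaches an endpoint or a previously generated node with probability at most $(t+1)\alpha$. It uses $e$ with probability at most $\alpha$. A repeated node or a use of $e$ in the bridge survives at least one of the three erasures. Hence the bridge is inadmissible with probability at most $6t(t+2)\alpha\le0.1$.

For the second claim, let $N_1$ count the symbols of $\mathrm{int}(\omega)\cap Z$ in the first $2h$ triples, and let $N_2$ count those in the last $h$ triples. A step of an unconditioned walk introduces at most two symbols outside the current node. Given the past, it introduces a symbol of $Z$ with probability at most $|Z|\alpha$. By (4), under the bridge,

$$\mathbb{E}\,Q^{18N_i}\le2\,(1+|Z|\alpha Q^{36})^t\le3\qquad(i=1,2).$$

Cauchy–Schwarz gives $\mathbb{E}\,Q^{9(N_1+N_2)}\le3$. Conditioning on admissibility costs a factor of at most $1/0.9$. ∎

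**Lemma 2.** *Attach independent random data to the symbols. For each admissible $\omega$, let $\Phi(\omega)$ be a complex function of the data on $\mathrm{int}(\omega)$. Suppose that all $\Phi(\omega)$ have the same mean $M$, and that*

$$\big|\mathbb{E}[\Phi(\omega)\mid\text{data on }A]\big|\le Q^{4|A|}\quad\text{for all }A\subseteq\mathrm{int}(\omega). \tag{5}$$

*Then $\bar\Phi=\sum_\omega\nu(\omega)\Phi(\omega)$ satisfies $|\bar\Phi-M|\le1/4$ with probability at least $1-e^{-Q}$.*

*Proof.* Expand $\mathbb{E}|\bar\Phi-M|^{2Q}$ using independent trajectories $\omega_1,\dots,\omega_{2Q}\sim\nu$. Each term is the expectation of a product of the $\Phi(\omega_i)-M$, half of them conjugated.

Let $A_i$ be the set of symbols that $\mathrm{int}(\omega_i)$ shares with the other interiors, and put

$$R=\sum_i\Big|\mathrm{int}(\omega_i)\cap\bigcup_{k<i}\mathrm{int}(\omega_k)\Big| .$$

Then $\sum_i|A_i|\le2R$. Given the data on $\bigcup_iA_i$, the factors are independent. If some $A_i$ is empty, the term is zero. Otherwise $R\ge Q$. Since (5) includes $|M|\le1$, the term then has absolute value at most

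$$4^Q\,Q^{8R}\le(4/Q)^Q\,Q^{9R}.$$

Reveal the trajectories in order. Their interiors contain at most $4Qt\le Q^5$ symbols in total, so Lemma 1 gives $\mathbb{E}\,Q^{9R}\le4^{2Q}$. The moment is therefore at most $(64/Q)^Q$. Markov's inequality bounds the failure probability by $(1024/Q)^Q\le e^{-Q}$. ∎

The **petal** of a triple at a node $u$ is the set of its symbols outside $u$, excluding the hub. It has one or two symbols. By Definition 2(1), each petal meets at most a $2\alpha$-fraction of the petals at $u$. We can thus greedily choose $Q^{10}$ triples at $u$, other than $e$, with disjoint petals. Call them the **probes** of $u$.

**Lemma 3.** *With overwhelming probability:*

1. *At every node, each assignment of residues to a petal occurs among the probes with frequency within $Q^{-4}$ of uniform. In particular, each assignment occurs.*
2. *For all compatible $u,u'$ and all $\sigma_1,\sigma_2,\sigma_3\in\mathbb{F}_p^d$, there is an admissible trajectory from $u$ to $u'$ whose interior symbols in $V_i$ have residue $\sigma_i$ for each $i$.*

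*Proof.* The petals of the probes are disjoint, so part 1 follows from Hoeffding's inequality and $p^{-2d}>Q^{-4}$.

For part 2, let $\Phi(\omega)$ be $p^{d|\mathrm{int}(\omega)|}$ times the indicator that all interior symbols have the required residues. It has mean 1 and satisfies (5). Lemma 2 gives $\bar\Phi>0$, so a suitable trajectory exists. Take a union bound in both parts. ∎

## B Proofs

### B.1 Proof of Proposition 1

Call a pair of symbols **heavy** if it lies in more than $\Delta$ triples of $H$. There are at most $3|H|/\Delta$ heavy pairs. Divide the triples into seven groups.

* One group has no heavy pair. Its nodes are the three symbols.
* Three groups have exactly one heavy pair, according to its position. The nodes are that pair and the remaining symbol.
* Three groups have at least two heavy pairs. Choose two by a fixed rule, and group by the position of their common symbol. The nodes are these two pairs.

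Let $G$ be the largest group, so $|G|\ge|H|/7$. Give each pair node the threshold $1/\alpha$. Give each single-symbol node the threshold $|H|/(100n)$, which is at least $\Delta/\alpha$. The thresholds sum to at most $6|H|/100<|G|/2$.

The volume of a set of nodes is the sum of their current degrees. Repeat the following operations.

* If a node has degree below its threshold, delete it and its triples.
* Otherwise, apply Cheeger's inequality to each connected component. In polynomial time, we either certify Definition 2(2) or find a set $S$ with at most half of the component's volume that is crossed by at most $(2/Q)\,\mathrm{vol}(S)$ triples. In the second case, delete the crossing triples.

The second operation uses that each crossing triple contributes exactly 1 to $\sum_{a\in S}\deg(a)K(a,S^c)$. The slack between $\sqrt2$ and $2$ allows an approximate eigenvector.

The first operation deletes fewer than $|G|/2$ triples in total. For the second, charge $2/Q$ to each incidence between a node of $S$ and a triple. Whenever an incidence is charged, the volume of its component at least halves. The total charge is at most

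$$3|G|\cdot\frac2Q\cdot\log_2(3n^3)<\frac{|G|}{2}.$$

Some nonempty component $P$ therefore survives.

At a pair node, any further symbol belongs to at most one triple. At a single-symbol node, it belongs to at most $\Delta$ triples, since the relevant pairs are not heavy. The thresholds now give Definition 2(1). In the last three groups, adjacent nodes have the same common symbol, so the connected set $P$ has a hub and is of type 2. In type 0, the degrees sum to $3|P|$ and are each at least $|H|/(100n)$, which bounds the number of nodes. ∎

### B.2 Proof of Proposition 2

Assume the conclusions of Lemma 3.

**Weights.** Suppose $a\in\mathbb{F}_p^d$ has weight $k$, and $b,c$ are independent and uniform in $\mathbb{F}_p^d$. For a nontrivial additive character $\chi$ and $a_s\ne0$, we have $\mathbb{E}\,\chi(a_sb_sc_s)=1/p$. Hence

$$\Pr\Big[\sum_sa_sb_sc_s=0\Big]=\frac1p+\Big(1-\frac1p\Big)p^{-k}.$$

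For distinct $k\in\{0,\dots,d\}$, these values differ by at least $p^{-d}/2$. The probes estimate the probability to within $p^{2d}Q^{-4}\le Q^{-2}$. This determines the weight of every symbol in type 0 and of every column in type 1.

**Part 1.** A triple of anchors has a unit score exactly when its three colors agree. Every color occurs, by Lemma 3(1). Any two anchors of color $s$ are joined by such triples: apply Lemma 3(2) with each $\sigma_i$ equal to the $s$th standard basis vector. The connected components formed by these triples are therefore the color classes.

**Part 2.** By Lemma 3(1), every row has neighboring columns of all residues, and every column has neighboring rows of all residues. In type 1 we obtain a row of residue $\sigma$ from symbols with residues $(1,\dots,1)$ and $\sigma$.

By Lemma 3(2), two columns of residue $\tau$ are joined through rows of residue $\sigma$ and columns of residue $\tau$. Every row of residue $\sigma$ is adjacent to such a column. This proves connectivity for $\Sigma=\{\sigma\}$ and $\Sigma'=\{\tau\}$. Two of these connected graphs overlap whenever they share $\sigma$ or $\tau$, which gives the general case.

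**Part 3.** The column weights are known. If $b_u$ has weight $k$, a uniformly random column is an anchor and has a unit score with $u$ with probability $k(p-1)p^{-d}$. The probes of $u$ thus determine $k$.

An edge between two anchors has a unit score exactly when their colors agree. By part 2, the components formed by these edges are the color classes. On the component of color $s$ we have $y_{uw}\equiv b_{u,s}c_{w,s}\pmod p$. This determines the $b_{u,s}\bmod p$ of its rows up to one common nonzero factor, and likewise for its columns.

Every node is adjacent to an anchor of color $s$. We therefore obtain coordinate $s$ modulo $p$ of all rows, and of all columns, up to these common factors. Doing this for each $s$ determines both partitions. ∎

### B.3 Proof of Proposition 3

We first bound the length of a chain of lattices, as in Helmbold et al. (1992). Start from the zero lattice in $\mathbb{Z}^N$ and add triples one at a time. Measure the covolume of each lattice in its real span. It starts at 1 and is always at least 1, because its square is a positive integer Gram determinant.

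An addition that raises the rank multiplies the covolume by at most $\sqrt3$, and there are at most $N$ of these. Any other addition that enlarges the lattice divides the covolume by at least 2. So the lattice grows at most $N+N\log_2\sqrt3\le2N$ times.

**Construction of $F$.** Put $q=Q^{-2}$ and $q'=1/(16\Delta)$. Let $S$ contain each symbol with probability $q$, and let $R$ contain each triple with probability $q'$, all independently. For $f\in F'\subseteq P$, call $f$ **supported** in $F'$ if

$$\Pr\Big[f\in\mathrm{span}_{\mathbb{Z}}\{g\in F'\cap R:\ g\ne f,\ g\subseteq S\cup f\}\Big]\ge\frac12 .$$

Starting with $P$, delete unsupported triples one at a time. Let $F$ be what remains.

List the deleted triples in reverse order of deletion as $f_1,\dots,f_M$. With probability greater than $1/2$, the triple $f_i$ is outside the integer span of

$$\{f_k:\ k<i,\ f_k\in R,\ f_k\subseteq S\cup f_i\}.$$

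This event does not involve the membership of $f_i$ in $R$, or of its symbols in $S$. It is therefore independent of the event that $f_i\in R$ and $f_i\subseteq S$, which has probability $q^3q'$.

Add to the zero lattice, in order, those $f_i$ that belong to $R$ and are contained in $S$. The lattice grows at least $Mq^3q'/2$ times in expectation. Hence

$$M\le\frac{4N}{q^3q'}=64N\Delta Q^6 .$$

**Relations.** Fix $e,f\in F$ and $s\in[d]$. Call a triple forbidden if it equals $e$ or shares at least two symbols with $f$. There are at most $3\Delta+1$ forbidden triples, so $R$ contains one with probability at most $1/4$.

Since $f$ is supported in $F$, the following event has probability at least $1/4$: $f$ is an integer combination of non-forbidden triples of $F$ contained in $S\cup f$. This event depends only on $S$, and is preserved when $S$ grows.

Each symbol is independently an anchor of color $s$ with probability $(p-1)p^{-d}\ge4Qq$. The set of these anchors can thus be coupled to contain the union of $4Q$ independent copies of $S$. The required $s$-relation is missing with probability at most $(3/4)^{4Q}\le e^{-Q}$. Take a union bound over $e$, $f$ and $s$. ∎

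### B.4 Proof of Proposition 4

For $v\in f$, put $a_v=\mathrm{val}(\theta_{v,s})$. Let $a$ be the largest of these three numbers, and let $a'$ be the sum of the other two. Then $\mathrm{val}(x_s(f))=a+a'$. Under the additional hypothesis, $a'\ge1$.

For a triple $g$ in the relation, $x_s(g)$ has valuation $a_v$ if $g\cap f=\{v\}$, and valuation zero if $g\cap f$ is empty. Every $v\in f$ belongs to some such $g$.

If some $x_s(g)$ is zero modulo $p^j$, then $a\ge j$. We return 0, with an error of valuation at least $j+a'$.

Otherwise $a<j$, and all parameters involved are nonzero. The relation gives

$$x_s(f)=\prod_gx_s(g)^{k_g}.$$

Each given approximation $\hat x(g)$ lies in $x_s(g)(1+p^{j-a}\mathbb{Z}_p)$. Since $1+p^{j-a}\mathbb{Z}_p$ is a multiplicative group,

$$\prod_g\hat x(g)^{k_g}\in x_s(f)\,(1+p^{j-a}\mathbb{Z}_p).$$

The error again has valuation at least $j+a'$. To evaluate the product efficiently, add the valuations with their coefficients $k_g$, and apply modular exponentiation to the unit parts. ∎

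### B.5 Proof of Proposition 5

Let $\Lambda=\mathrm{diag}(\lambda)$, and let $\hat y_{uw}$ be integer representatives of the known entries modulo $p^j$. Fix $u_0\in U$ and $w_0\in W$. For $u\in U$, find integers $\xi_a$, indexed by all rows, such that

$$y_{uw'}-y_{u_0w'}\equiv p\sum_a\xi_a\,y_{aw'}\pmod{p^j}\quad\text{for all columns }w'. \tag{6}$$

A solution exists. The vector $b_u-b_{u_0}$ is divisible by $p$ on $I_j$, the $b_a$ span $\mathbb{Z}_p^d$, and coordinates outside $I_j$ contribute zero modulo $p^j$. Integer linear algebra finds a solution from the known entries.

For any solution, put $b'=\sum_a\xi_ab_a$ and $r=b_u-b_{u_0}-pb'$. Since the columns span $\mathbb{Z}_p^d$, (6) implies $\Lambda r\equiv0\pmod{p^j}$.

In the same way, for $w\in W$ we find integers $\eta_{w'}$ such that $c'=\sum_{w'}\eta_{w'}c_{w'}$ and $r'=c_w-c_{w_0}-pc'$ satisfy $\Lambda r'\equiv0\pmod{p^j}$. Then

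$$y_{uw}-y_{uw_0}-y_{u_0w}+y_{u_0w_0}=(pb'+r)^\top\Lambda\,(pc'+r').$$

Modulo $p^{j+1}$, the two mixed terms vanish. The term $p^2b'^\top\Lambda c'$ is congruent to the known number

$$\Gamma_{uw}=p^2\sum_{a,w'}\xi_a\,\eta_{w'}\,\hat y_{aw'} .$$

It remains to examine $\sum_s\lambda_sr_sr'_s$ modulo $p^{j+1}$.

* If $s\in I_j$, then $p\mid r_s$ and $p^j\mid\lambda_sr'_s$, so the summand vanishes.
* If $\mathrm{val}(\lambda_s)>j$, the summand also vanishes.
* If $s\in J_j$, the summand is congruent to $p^j\kappa_s(b_{u,s}-b_{u_0,s})(c_{w,s}-c_{w_0,s})$.

Set $\gamma_{uw}=\Gamma_{uw}+\hat y_{uw_0}+\hat y_{u_0w}-\hat y_{u_0w_0}$. The errors in the three entries $\hat y$ are multiples of $p^j$, and each depends on at most one of $u,w$. Expanding the products over $J_j$ gives (3). ∎

### B.6 Proof of Proposition 6

We compare two rows by summing phases along paths between them, as in Hopkins and Steurer (2017) and Abbe et al. (2018). Color-coding (Alon et al., 1995) makes the sum computable. Columns are treated symmetrically.

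The algorithm gives every symbol an independent uniform **tag** in $[t]$, once for all $j$. Let $\chi$ be a nontrivial additive character of $\mathbb{F}_p$.

**A statistic that ignores the higher digits.** Fix disjoint $I,J\subseteq[d]$, nonzero $\kappa_s\in\mathbb{F}_p$ for $s\in J$, vectors $\sigma,\tau\in\mathbb{F}_p^I$, and distinct rows $u,u'$. Condition on the residues of $u$ and $u'$. Let $U$ be the set of rows with residue $\sigma$ on $I$, and $W$ the set of columns with residue $\tau$ on $I$. For an admissible trajectory with nodes $u=u_0,u_1,\dots,u_t=u'$, define

$$\begin{aligned}\Phi(\omega)={}&p^{|J|(t/2-1)}\prod_{i=1}^{t-1}\Big(t\,p^{|I|}\,\mathbf{1}[u_i\in U\cup W\text{ and has tag }i]\Big)\\&\times\prod_{i\text{ odd}}\chi\Big(\sum_{s\in J}\kappa_s\,(b_{u_{i-1},s}-b_{u_{i+1},s})\,c_{u_i,s}\Big).\end{aligned} \tag{7}$$

The two products use independent data, and each factor of the first has mean 1. In the second, averaging over the column $u_i$ gives the indicator that its two neighboring rows have the same residue on $J$. There are $t/2-1$ interior rows. Hence the mean $M$ of $\Phi(\omega)$ is 1 if the residues of $u$ and $u'$ agree on $J$, and is 0 otherwise.

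To check (5), condition on the data on $A\subseteq\mathrm{int}(\omega)$. The first product has conditional mean at most $(tp^{|I|})^{|A|}$. In the second, average over the columns outside $A$, and bound the remaining phases by 1 in absolute value. Pair each interior row with the column before it. At least $t/2-1-|A|$ of these pairs avoid $A$. When the rows are revealed in order, each such pair contributes a factor $p^{-|J|}$. Therefore

$$\big|\mathbb{E}[\Phi(\omega)\mid\text{data on }A]\big|\le(tp^d)^{|A|}\le Q^{4|A|}.$$

By Lemma 2 and a union bound, with overwhelming probability $|\bar\Phi-M|\le1/4$ for all choices of $I,J,\kappa,\sigma,\tau,u,u'$ simultaneously. This event covers every choice the adversary can make for $\lambda$.

**Computing the statistic.** Take $I=I_j$ and $J=J_j$. Let $u,u'$ be distinct rows in a level-$j$ class $U$, and let $W$ be any level-$j$ class of columns. Replace the second product in (7) by the observable quantity

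$$\prod_{i\text{ odd}}\chi\big(z_{u_{i-1}u_i}-z_{u_{i+1}u_i}\big).$$

Whenever the first product is nonzero, (3) applies to every edge of the trajectory. The terms $\psi$ cancel and the terms $\varphi$ telescope. The replacement therefore multiplies every $\Phi(\omega)$ by the same number $\chi(\varphi(u)-\varphi(u'))$, of modulus one.

Sum the modified expression, weighted by bridge probability, over all trajectories that avoid $e$ and have no intermediate node equal to $u$ or $u'$. This sum is an entry of a product of $t$ explicit matrices, divided by $K^t(u,u')$. It can be computed to within $0.01$ in polynomial time.

The tags make every trajectory with a repeated node contribute zero. So the modulus of the sum is $|\bar\Phi|$ times the probability that the bridge is admissible. By Lemma 1, it lies in $[0.675,\,1.25]$ if $u,u'$ are in the same level-$(j+1)$ class, and is at most $0.25$ otherwise. Comparing it with $1/2$ decides between these cases.

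**The normalization.** The algorithm knows $|I|$, because there are exactly $p^{|I|}$ level-$j$ classes of rows. To find $|J|$, it tries $0,1,\dots,d$ in turn in (7). A value below $|J|$ multiplies every sum by at most $2^{-(t/2-1)}$, so no pair passes the test. At the correct value some pair passes, since there are more than $p^d$ rows and two of them have the same residue. Thus $|J|$ is the first value at which a pair passes. ∎

### B.7 Proof of Theorem 1

The extraction of pieces is deterministic and does not use the scores. Let $X$ consist of the final remainder, together with the set $P\setminus F$ from Proposition 3 for each piece of type 0.

Write $H_P$ for the set of triples present when $P$ is extracted. Comparison with the harmonic series gives $\sum_P|P|/|H_P|\le1+3\ln n$. Propositions 1 and 3 yield

$$|X|\le n\Delta^2+64\cdot300\,n\Delta Q^6(1+3\ln n)\le2n\Delta^2 .$$

This has the stated form for a suitable absolute constant $c$.

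There are at most $n^3$ pairs $(P,e)$ with $e\in P$. For $C$ large, the conclusions of Propositions 2, 3 and 6 hold for all of them with probability at least $1-\delta$. Assume that they do. Nothing below places any condition on the higher digits or on $L$.

**Type 0.** Suppose Algorithm 1 does not abstain. Step 4 is correct because every non-leading term of a triple in $G$ is divisible by $p$.

Assume that the leading terms in $G$ are known modulo $p^j$. Let $f\in G$ be led by $s$, and let $s'\ne s$. The $s'$-relation for $f$ uses only leading terms in $G$. At least two symbols of $f$ have coordinate $s'$ divisible by $p$, so Proposition 4 gives $x_{s'}(f)\bmod p^{j+1}$. Step 5 is thus correct by induction, and step 6 returns $y(e)\bmod p^L$.

Now let $e\in F$, and let $G_0$ consist of the triples of $F\setminus\{e\}$ that are led by some color. By Proposition 3, every triple of $G_0\cup\{e\}$ has an $s$-relation in $G_0$ for every $s$. Step 2 therefore never deletes a member of $G_0$, and the algorithm does not abstain.

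**Types 1 and 2.** By Proposition 2(2), the rows and the columns span $\mathbb{Z}_p^d$, so Proposition 5 applies. Assume that the matrix modulo $p^j$ and the level-$j$ classes are known, which is trivial for $j=0$.

Step 2 of Algorithm 2 finds the level-$(j+1)$ classes. In type 1 these are simply the residue classes. On each pair of classes, (3) is a function of the row plus a function of the column, and the observed graph is connected by Proposition 2(2). Step 3 therefore recovers all entries modulo $p^{j+1}$, completing the induction. This use of pairwise connected classes parallels the rigid partitions of Krivelevich et al. (2023).

**Running time.** Once the anchors are known, finding an $s$-relation is a system of linear equations over $\mathbb{Z}$. All other steps are covered by Propositions 1, 2 and 4–6, and each is performed polynomially many times. On the failure event, the algorithm abstains if a step cannot be carried out. ∎

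### B.8 Proofs of Theorem 2 and Corollary 1

We use the leave-one-out argument of Haussler et al. (1994). Let $H$ be the set of distinct triples among all $m+1$ draws. It is independent of the residues. If the test triple occurs in the training set, return its label. Otherwise apply Theorem 1 with $\delta=\varepsilon/2$, returning 0 if the algorithm abstains. The labels provide the required scores modulo $p^L$.

Outside an event of probability $\delta$, an error requires that the test triple lies in $X$ and occurs only once among the draws. At most $|X|$ of the $m+1$ positions have this property. Since $X$ is determined by $H$ and the draws are exchangeable, the error probability is at most

$$\delta+\frac{n\,(p^d\ln(n/\delta))^c}{m+1}\le\varepsilon .$$

This proves Theorem 2.

For Corollary 1, the parities of the perturbed entries are independent and uniform, so Definition 1 holds with $p=2$. Every score is an integer of absolute value at most $d\,2^{3B+3}$. It is therefore determined by its value modulo $2^L$, where $L=3B+5+\lceil\log_2d\rceil$. Apply Theorem 2 with this $L$. ∎
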